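# Learning on Manifolds at Fixed Depth: Universal Approximation by Neural ODEs with a Number of Layers Independent of the Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural ODEs built from prescribed vector fields keep their state on a given manifold. Elamvazhuthi, Zhang, Oymak and Pasqualetti proved that, for bracket generating fields, these models approximate every diffeomorphism isotopic to the identity, with a depth that may grow as the error decreases. We show that, once each layer carries one additional scalar bias, the depth need not grow at all. On every compact connected manifold of dimension at least two, and for every controllable family of smooth vector fields, each such diffeomorphism is a uniform limit of networks of one fixed size. The depth is at most linear in the $C^1$ norm of a vector field generating the target. The result holds for the logistic, tanh and ReLU activations, among others. It fails in dimension one.

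## 1. Introduction

The configurations of a mechanism with rotating parts form a manifold, and a learned model of its motion should stay on that manifold. Elamvazhuthi, Zhang, Oymak and Pasqualetti [1] achieve this by fixing tangent vector fields $g_1,\dots,g_m$ and letting one neuron drive each of them. Using a theorem of Agrachev and Caponigro [2], they show that the resulting neural ODE approximates all diffeomorphisms isotopic to the identity when the fields are bracket generating. Their proof imitates a wide network by ever faster switching, so the number of layers is not controlled.

Related work also lets the model grow with the accuracy. This is the case for the density theorems of [3, 4], for the recent theorem that two vector fields suffice on compact homogeneous spaces [5], and for projected neural ODEs on manifolds with boundary [6]. In Euclidean space, the estimates of [7, 8] on the number of switches diverge as the error tends to zero. In [9] the number of flows is fixed, but the network defining each flow grows. Approximation at fixed size is known for feedforward networks with special activations [10, 11]. However, Yarotsky [11] also proves that feedforward logistic, tanh and ReLU networks do not have this property.

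In this paper we show that manifold neural ODEs with these ordinary activations do approximate at fixed size. We allow one output bias per layer, which amounts to applying the model of [1] with the redundant field $g_1+\dots+g_m$ added to the list. The fields are given, not designed: they need not be analytic, commute, or span the tangent space at any point. The main difficulty is therefore to compute exactly with fields for which no formula is available, and to do so without splitting formulas, which need unboundedly many switches.

We borrow several ideas. Storing a function in one weight by Kronecker's theorem, and then applying Kolmogorov's theorem, follows [11]. Frames obtained by conjugation and factorization into one-coordinate maps appear in [2, 12]. Step 2 of Lemma 12 adapts a device from the theory of coupling flows [13, 14]. The infinite product in Proposition 15 is due to Anderson [15].

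## 2. Notation

Throughout, $\mathcal M\subset\mathbb R^d$ is a compact connected smooth manifold of dimension $n$, without boundary. Its diffeomorphisms isotopic to the identity form the group $\mathrm{Diff}_0(\mathcal M)$. For a vector field $V$, we write $e^{tV}$ for its flow, $Vf$ for the derivative of $f$ along $V$, and $h_*V$, $h^*V$ for its push-forward and pull-back by $h$. Juxtaposition of maps denotes composition. We set $s_+=\max(s,0)$, and $\{s\}$ is the fractional part of $s$.

## 3. Problem Formulation

We consider the neural ODE

$$\dot x=\sum_{i=1}^m\Big(a_i(t)\,\sigma\big(w_i(t)^Tx+b_i(t)\big)+c(t)\Big)g_i(x),\qquad t\in[0,1], \tag{1}$$

with $a_i,b_i,c\in\mathbb R$ and $w_i\in\mathbb R^d$. The model of [1] is the case $c\equiv0$. Let $\mathcal R_N$ be the set of time-one maps of (1) whose weights are constant on each of $N$ equal subintervals, called layers. Multiplying $(a,c)$ by a number rescales or reverses time. Hence $\mathcal R_N$ consists of all compositions of $N$ autonomous flows of (1), and it is closed under inversion.

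**Problem.** Given $Y\in\mathrm{Diff}_0(\mathcal M)$, is there one $N$ such that $\mathcal R_N$ approximates $Y$ uniformly to every accuracy?

**Assumption 1.** The fields $g_i$ are smooth and tangent to $\mathcal M$. Any two points of $\mathcal M$ can be joined by a concatenation of integral curves of the fields $\pm g_i$.

By the Chow–Rashevskii theorem, this holds for every bracket generating family.

**Assumption 2.** The activation $\sigma$ is globally Lipschitz and of one of two types.

1. **(Sigmoid)** It is smooth and bounded, $\sigma'>0$, and $\sigma(+\infty)-\sigma(s)=O(s^{-2})$ as $s\to+\infty$.
2. **(Rectifier)** $\sigma(Ks)/K\to s_+$ as $K\to+\infty$.

The first type includes the logistic function and tanh. The second includes ReLU, softplus, ELU, GELU and SiLU.

## 4. Analysis

The idea is as follows. A flow that passes from a fast region into a slow one compresses an open set towards a hypersurface. Conjugating by it turns an infinitesimal displacement into a finite shear, using a bounded number of layers. We show that the coefficients of these shears are closed under arithmetic, and that they can record the coordinates of any map the network produces. The unknown coefficients of the fields $g_i$ can then be read off and cancelled exactly. A spiralling layer supplies the fractional part, and with it every continuous coefficient. Finally, shears are assembled into diffeomorphisms. The details are in the Appendix.

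**Theorem 1.** *Let $n\ge2$, and let Assumptions 1 and 2 hold. For every $Y\in\mathrm{Diff}_0(\mathcal M)$ there is an integer $N$ such that, for every $\epsilon>0$, some $X\in\mathcal R_N$ satisfies*

$$\sup_{x\in\mathcal M}|X(x)-Y(x)|\le\epsilon .$$

*If $Y$ is the time-one map of a smooth time-dependent vector field $f_t$ on $\mathcal M$, one can take*

$$N\le C\Big(1+\int_0^1\|f_t\|_{C^1}\,dt\Big),$$

*where $C$ depends only on $\mathcal M$, the $g_i$ and $\sigma$.*

**Proof.** Let $\overline{\mathcal R}_N$ denote the uniform closure. Proposition 15 gives an open coordinate cube $Q$ and an integer $N_1$ with the following property. Every homeomorphism that is compactly supported in $Q$ and changes only one coordinate belongs to $\overline{\mathcal R}_{N_1}$.

Let $F$ be compactly supported in $Q$ and $C^1$-close to the identity. The maps $F^{(j)}=(F_1,\dots,F_j,x_{j+1},\dots,x_n)$ are diffeomorphisms compactly supported in $Q$, and $F^{(j)}(F^{(j-1)})^{-1}$ changes only the $j$-th coordinate. Thus $F\in\overline{\mathcal R}_{nN_1}$.

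By Assumption 1, finitely many sets $h_k(Q)$ cover $\mathcal M$, where each $h_k$ is a composition of flows of the $g_i$. Take a subordinate smooth partition of unity $(\omega_k)$. If $Y$ is $C^1$-close to the identity, write $Y(x)=\exp_x\xi(x)$ and put

$$Y^{[k]}(x)=\exp_x\big((\omega_1+\dots+\omega_k)(x)\,\xi(x)\big).$$

Each $(Y^{[k-1]})^{-1}Y^{[k]}$ is $C^1$-close to the identity and supported in $\operatorname{supp}\omega_k$. The previous paragraph applies to its conjugate by $h_k$. Hence one set $\overline{\mathcal R}_{N_0}$ contains a $C^1$-neighbourhood $\mathcal O$ of the identity in $\mathrm{Diff}_0(\mathcal M)$.

By Gronwall's inequality, there is $\delta>0$ such that the flow of $f_t$ over any time interval with $\int\|f_t\|_{C^1}dt\le\delta$ lies in $\mathcal O$. Subdividing $[0,1]$ gives the bound. Every $Y\in\mathrm{Diff}_0(\mathcal M)$ is such a time-one map. ∎

The restriction on the dimension cannot be dropped.

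**Proposition 2.** *Let $\mathcal M$ be the unit circle, let $m=1$ with $g_1$ the unit rotation field, and let $\sigma(s)=s_+$. A generic $Y\in\mathrm{Diff}_0(\mathcal M)$ belongs to no $\overline{\mathcal R}_N$.*

**Proof.** The speed of a layer has the form $\alpha+\beta\cos\vartheta+\gamma\sin\vartheta$ on each of at most two arcs. Travel times along arcs without zeros are therefore expressed, in terms of the weights and endpoints, by semialgebraic functions, $\log$ and $\arctan$. A layer without zeros is periodic, so we may assume that it makes less than one turn. It follows that $\mathcal R_N$ is a definable family in the o-minimal structure $\mathbb R_{\mathrm{an,exp}}$ [16].

Definable families in o-minimal structures have finite VC dimension [17]. Apply this to the sets $\{(x,x'):\det(x',X(x))>0\}$, $X\in\mathcal R_N$. If $\overline{\mathcal R}_N$ contained a $C^\infty$-neighbourhood of some $Y_0$, these sets would shatter every finite subset of the graph of $Y_0$. So each $\overline{\mathcal R}_N\cap\mathrm{Diff}_0(\mathcal M)$ is closed and nowhere dense, and Baire's theorem applies. ∎

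## 5. Examples

Let $B_1,B_2,B_3$ be the standard generators of rotations used in [1].

**Example 1: The sphere.** The fields $B_1x$ and $B_2x$ are bracket generating on $\mathbb S^2$. The logistic network of [1] has 10 parameters per layer. With 11, a fixed number of layers approximates any given $Y\in\mathrm{Diff}_0(\mathbb S^2)$ to every accuracy.

**Example 2: The rotation group.** On $SO(3)$ the same holds with 34 parameters per layer in place of 33. It also holds with only the two fields $B_1X$ and $B_2X$, which nowhere span the tangent space, and 23 parameters per layer.

## 6. Conclusion

In dimension at least two, controllability of single points implies approximation of diffeomorphisms at a depth independent of the accuracy. The theorem concerns exact flows, not a fixed discretization, and it gives no bound on the size or precision of the weights. We have not determined whether the bias $c$ can always be removed, or whether Assumption 2 can be weakened to the hypothesis on $\sigma$ in [1].

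## Appendix A. Supplementary results

Assumptions 1 and 2 hold throughout, and $n\ge2$.

### A.1 Cost

Let $U\subset\mathcal M$ be open. A continuous map $U\to\mathcal M$ has *cost at most $N$* if it is a locally uniform limit of elements of $\mathcal R_N$. A continuous vector field $V$ on $U$ has *cost at most $N$* if, for every compact $K\subset U$,

$$\inf_{X\in\mathcal R_N}\ \sup_{x\in K}|X(x)-x-\delta V(x)|=o(|\delta|)\qquad(\delta\to0).$$

We call objects *cheap* if their cost is bounded by a constant depending only on $\mathcal M$, the $g_i$ and $\sigma$. When we say that cheap inputs give a cheap output, the bound for the output depends only on these data and on the bounds for the inputs. **It never depends on parameters such as $\epsilon,\delta,T$, or on the compact set where an approximation is made.** In a limit, it suffices that each compact set eventually lies in the domain of the approximants.

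A *profile* is a Lipschitz function $\mathbb R\to\mathbb R$ that is a locally uniform limit of functions $a\sigma(ws+b)+c$. Affine changes of argument and value preserve profiles. In the rectifier case $s_+$ is a profile. The identity is always a profile, being the limit of $(s+R)_+-R$ or of $(\sigma(\delta s)-\sigma(0))/(\delta\sigma'(0))$.

**Lemma 3.**

1. *The cost of maps is subadditive under composition and does not increase under locally uniform limits. An injective map and its inverse have the same cost.*
2. *The cost of vector fields is subadditive, and does not increase under scalar multiplication or locally uniform limits. If $V$ is cheap and $h$ is a cheap smooth open embedding, then $h^*V$ is cheap.*
3. *If $\varrho$ is a profile and $\lambda,\lambda'$ are affine, then the fields $\varrho(\lambda)g_i$ and $\varrho(\lambda)g_1+\varrho(\lambda')g_2$, and their flows at all times, have cost at most one.*

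**Proof.** In part 1 only the inverse needs comment. Suppose $X_j\to\phi$ with $\phi$ injective, and let $B\subset U$ be a closed ball. By degree theory, $X_j(B)$ eventually contains any given compact subset of $\phi(\operatorname{int}B)$. On that subset $X_j^{-1}\to\phi^{-1}$ uniformly. For part 2, compose the approximating maps, rescale $\delta$, or conjugate by $h$; limits follow from the triangle inequality. For part 3, switch off each unused field by taking $w_j=0$ and $a_j\sigma(b_j)=-c$, and apply Gronwall's inequality. ∎

### A.2 From vector fields to shears

At some point $p$ two of the fields, say $g_1$ and $g_2$, are independent. Otherwise the fields, which have no common zero, would span a line field whose leaves they preserve, contrary to Assumption 1. Choose affine functions $\ell_1,\dots,\ell_n$ that vanish at $p$, form coordinates there, and satisfy $g_j\ell_i(p)=\delta_{ij}$ for $j=1,2$. Write $g=g_1$ and $\ell=\ell_1$.

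The arguments up to Lemma 12 are local. We carry them out for $n\ge3$, and for the *flat plane*, where $\mathcal M$ is replaced by $\mathbb R^2$ with $m=2$, $g_i=\partial_i$, $p=0$ and $\ell_i=x_i$. Surfaces are reduced to the flat plane in Proposition 13.

Let $\Omega$ be a small open cube about $p$ in the hypersurface $\{\ell=0\}$, with coordinates $y_i=\ell_i$, $i\ge2$. Give the point $e^{zg}(y)$ the coordinates $(z,y)$, for $|z|<r_0$. Then $g=\partial_z$, and we may assume $\frac12\le\partial_z\ell\le2$. Put $r=e^{-7}r_0$ and $I=(-r,r)$. We will shrink $\Omega$ a bounded number of times, independently of the functions considered. For a function $f$ on $\Omega$, define the *shear*

$$S_f(z,y)=(z+f(y),y)\qquad\text{where }z\in I\text{ and }z+f(y)\in I .$$

**Lemma 4.** *For small $\epsilon>0$ there are cheap embeddings of $I\times\Omega$ of the form*

$$P_\epsilon(z,y)=\big(q_\epsilon(y)+\epsilon z+o(\epsilon),\,y\big),$$

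*with a uniform remainder, where the supremum norm and the Lipschitz constant of $q_\epsilon$ tend to zero.*

**Proof.** *Sigmoid case.* Apply $e^{rg}$. Then move along $-g$ for time $2r$, with speed $1$ where $\ell>0$ and speed $\epsilon$ where $\ell<0$. Finally apply $e^{\epsilon rg}$. The result is $(\epsilon z,y)$. The middle map has cost at most one. Indeed, for $\ell\ne0$ its speed is a limit of steep sigmoids with values in $(\epsilon,1)$, and the travel times converge uniformly.

*Rectifier case.* First follow $\max(\ell,2r)\,g$ for time $3$, reaching $(\zeta(z,y),y)$. Then $5r\le\zeta\le e^6r$, and $\zeta$ is Lipschitz. The derivative of a scalar flow is the ratio of the final and initial speeds, so $\partial_z\zeta=\ell(\zeta,y)/(2r)$. Next let $c=2r\epsilon$, follow $-(\ell_++c)g$ for time $r/c$, and apply $e^{rg}$. The hypersurface is crossed after time $O(\log(1/c))$, so the final $z$-coordinate is

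$$\int_0^{\zeta(z,y)}\frac{c\,ds}{\ell(s,y)+c}.$$

Its derivative in $z$ is $\epsilon+O(\epsilon^2)$. Let $q_\epsilon$ be its value at $z=0$. Since $\ell(s,y)\ge s/2$ and $|\nabla_y\ell(s,y)|=O(s)$, both $q_\epsilon$ and its Lipschitz constant are $O(\epsilon\log(1/\epsilon))$. ∎

**Lemma 5.** *Let $V$ be a cheap field defined near $\Omega$, and let $f(y)=V^z(0,y)$ be its $z$-component on $\Omega$. Then $S_f$ is cheap, and so is the field $f\partial_z$ on $I\times\Omega$. The same holds over any open subset of $\Omega$.*

**Proof.** Fix a compact subset of the domain of $S_f$. Take network maps $X_\epsilon=\mathrm{Id}+\epsilon V+o(\epsilon)$ of bounded depth near its projection to $\Omega$. The point $X_\epsilon P_\epsilon(z,y)$ has second component $y'=y+O(\epsilon)$. Since $q_\epsilon(y')-q_\epsilon(y)=o(\epsilon)$, its first component is $q_\epsilon(y')+\epsilon(z+f(y))+o(\epsilon)$. Hence $P_\epsilon^{-1}X_\epsilon P_\epsilon\to S_f$. Applying this to $\delta V$ shows that all the maps $S_{\delta f}$ are cheap, so $f\partial_z$ is cheap. ∎

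### A.3 Arithmetic

A continuous *function* $f$ on $\Omega$ has cost at most $N$ if, on each relatively compact open $\Omega'\subset\Omega$, it is a uniform limit of smooth functions $\tilde f$ such that $\tilde f\partial_z$ has cost at most $N$ on $I\times\Omega'$.

Cheap functions are closed under locally uniform limits and under linear combinations of bounded length with arbitrary coefficients. In particular, limits of difference quotients are allowed. To show that a continuous operation preserves cheapness, we may work on a compact subset and assume the inputs smooth. The functions $1$ and $y_i$ are cheap, by Lemma 5 with $V=g$ and $V=\ell_ig$.

Let $f$ be smooth and cheap with $|f|<r$, and let $V$ be smooth and cheap near its graph. Lemma 5 shows first that $S_f$ is cheap. Applied to $S_f^*V$, it then shows that

$$V^z(f(y),y)-\sum_iV^{y_i}(f(y),y)\,\partial_if(y)\quad\text{is cheap.} \tag{2}$$

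We fix one more profile $\rho$. In the rectifier case, $\rho(s)=\min(s,1)$. In the sigmoid case, $\rho(s)=(\sigma(ws)-\sigma(0))/(\sigma(+\infty)-\sigma(0))$, with $w$ chosen so that $\rho'(0)=1$. By Assumption 2, $1/\rho$ has a primitive $\tau$ on $(0,\infty)$ with

$$\tau(v)=v+o(1)\quad(v\to\infty),\qquad \tau(v)=\log v+\tau_0+o(1)\quad(v\to0). \tag{3}$$

The flow of $\dot v=\rho(v)$ on $(0,\infty)$ is $\Phi_t(v)=\tau^{-1}(\tau(v)+t)$.

**Lemma 6.** *Products, exponentials, absolute values, maxima and minima of cheap functions are cheap. So are reciprocals, logarithms and square roots of positive cheap functions.*

**Proof.** Let $f>0$ be smooth and cheap. Put $\mu(y)=\partial_z\ell(0,y)$, $v=\mu f$ and $v_T=\Phi_{\mu T}(v)$. Let $\phi$ be the time-$T$ map of $\epsilon\rho(\ell/\epsilon)g$. Then

$$\phi^*g=\frac{\rho(\ell/\epsilon)}{\rho(\ell\circ\phi/\epsilon)}\,g .$$

Apply (2) to $\phi^*g$ and to $\phi^*((\ell/\epsilon)g)$ on the graph of $\epsilon f$, and let $\epsilon\to0$. This shows that

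$$F_T=\frac{\rho(v)}{\rho(v_T)}\qquad\text{and}\qquad G_T=\frac{v_T\,\rho(v)}{\rho(v_T)}$$

are cheap. In the rectifier case we use this only when $v$ and $v_T$ lie on opposite sides of $1$. The kink is then crossed transversally, so $\phi$ is smooth near the graph.

Suppose $v<1$ and let $T\to\infty$. Then $F_T\to\rho(v)$. By (3) and Assumption 2, $G_T=\rho(v)(\tau(v)+\mu T)+o(1)$, so $2G_T-G_{2T}\to\rho(v)\tau(v)$. For general $f>0$, apply this to $\delta f$ and use

$$\frac{\rho(\delta v)}{\delta}\to v,\qquad \frac{\rho(\delta v)}{\delta}\big(\tau(\delta v)-\log\delta-\tau_0\big)\to v\log v\qquad(\delta\to0).$$

Thus $\mu f$ and $\mu f\log(\mu f)$ are cheap.

Replace $f$ by $f+sf_1+tf_2$, with $f_1,f_2$ cheap, and take the mixed derivative at $s=t=0$. We find that $\mu f_1f_2/f$ is cheap. Replacing $f$ by $\mu f$ gives $f_1f_2/f$, hence products and reciprocals. Replacing $f$ by $f/\mu$ in $\mu f\log(\mu f)$ then gives $f\log f$, hence $\log f$.

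For the exponential, let $f$ be any cheap function. Use the input $(f-R)/\mu+T$, with $R$ large and then $T$ large. The function $G_{-T}/F_{-T}=v_{-T}$ is cheap and tends to $\tau^{-1}(f-R)$ as $T\to\infty$. By (3), $e^{R+\tau_0}\tau^{-1}(f-R)\to e^f$ as $R\to\infty$. Square roots follow, then $|f|=\lim_{\delta\downarrow0}\sqrt{f^2+\delta}$, and then maxima and minima. ∎

**Lemma 7.** *Let $h$ be a cheap smooth open embedding defined near $\Omega$. Suppose that, near $h(\Omega)$, the field $g$ does not vanish, $u$ is smooth, and $ug$ is cheap. Then $u\circ h|_\Omega$ is cheap.*

**Proof.** All components on $\Omega$ of a smooth cheap field $V$ are cheap. For $V^z$ this is Lemma 5. Next use (2) with $f=t$ and with $f=ty_i$, and differentiate at $t=0$. This gives $\partial_zV^z$ and $y_i\partial_zV^z-V^{y_i}$, hence $V^{y_i}$ by Lemma 6.

Now take $V=h^*g$ and $V'=h^*(ug)$. In coordinates $u\circ h=\langle V',V\rangle/|V|^2$, which is cheap by Lemma 6. ∎

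### A.4 All continuous functions are cheap

Let $A$ be the matrix function $(g_j\ell_i)_{i,j\le2}$, so that $A(p)=\mathrm{Id}$. Put $W=-\ell_1g_1-\ell_2g_2$.

If $n\ge3$, then near $p$ the set $Z=\{\ell_1=\ell_2=0\}$ is a manifold of equilibria of $W$, with normal eigenvalues close to $-1$. Near such a normally attracting manifold the flow converges uniformly to a $C^1$ retraction, the projection along stable fibres [18, Theorem 9.1]. Denote this retraction by $\Pi=\lim_{t\to\infty}e^{tW}$. Call a function on $\Omega$ *basic* if it has the form $f\circ\Pi$. Put $\eta=\ell_3\circ\Pi$ and $\bar A=A\circ\Pi$ on $\Omega$.

In the flat plane, call every function basic, and put $\eta=y$ and $\bar A=\mathrm{Id}$. In both settings $\eta$ is $C^1$ and $D\eta(p)\ne0$.

Given a profile $\varrho$ and affine functions $\lambda_1,\lambda_2$ on $\mathbb R^2$, let $\Gamma^T_y$ be the time-$T$ map of

$$\dot v=\bar A(y)\begin{pmatrix}\varrho(\lambda_1(v))\\ \varrho(\lambda_2(v))\end{pmatrix}. \tag{4}$$

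**Lemma 8.** *The function $\eta$ and the entries of $\bar A$ are cheap. Moreover, let $v^0:\Omega\to\mathbb R^2$ have cheap basic components; in the flat plane, assume that it takes values in a line. Assume that $\varrho$ is smooth, or that it is piecewise affine and the orbits of (4) from $v^0(y)$ meet the kinks only transversally, one at a time, and at times in $(0,T)$. Then $\Gamma_y^T(v^0(y))$ is cheap and basic.*

**Proof.** Let $J$ be the rotation of $\mathbb R^2$ by $\pi/2$. Suppose first that $n\ge3$. By Lemma 7, $\ell_3\circ e^{tW}$ is cheap, and so is its limit $\eta$.

Put $\mathbf l=(\ell_1,\ell_2)$ and $W'=-\ell_2g_1+\ell_1g_2$. Let $\phi_\epsilon$ be the time-$T$ map of $\epsilon\sum_{i\le2}\varrho(\lambda_i(\mathbf l/\epsilon))g_i$. For smooth cheap $f_1,f_2$, consider the cheap map

$$h=\phi_\epsilon\;S_{\epsilon f_2}\;e^{\pi W'/2}\;S_{\epsilon f_1}\;e^{tW}.$$

Apply Lemma 7 with $u=\ell_i/\epsilon$, let $t\to\infty$, and then let $\epsilon\to0$. After the first limit, the four remaining maps keep the point within $O(\epsilon)$ of $\Pi(y)$. In the variable $v=\mathbf l/\epsilon$, their coefficients therefore converge to their values at $\Pi(y)$. We obtain the cheap function

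$$\Gamma^T_y\big((f_1\circ\Pi)\,\xi_1+(f_2\circ\Pi)\,\xi_2\big),\qquad \xi_1=e^{\pi\bar AJ/2}\bar Ae_1,\quad \xi_2=\bar Ae_1 .$$

When $\varrho$ has kinks, this requires the limiting orbits to satisfy the transversality hypothesis. That hypothesis is an open condition, and it makes $h$ smooth for small $\epsilon$ and large $t$.

Taking $\varrho=0$ and constant $f_i$ shows that $\xi_1,\xi_2$ are cheap. Taking $\varrho(s)=s$, constant $\lambda_i$ and $f_i=0$ shows that $\bar A$ is cheap. At $p$ we have $\xi_1=e_2$ and $\xi_2=e_1$. So Cramer's rule and Lemma 6 give $v^0=f_1\xi_1+f_2\xi_2$ with cheap basic $f_i$. Approximating these by smooth cheap functions proves the claim.

In the flat plane, write $v^0=v^1+fv^2$ with constant vectors $v^1$ and $v^2\ne0$. Orientation-preserving affine maps are cheap, by Lemma 3 and polar decomposition. Let $L_\delta(z,y)=v^1+(z/\delta)v^2+\delta yJv^2$. Apply Lemma 7 to $h=\Gamma^TL_\delta S_{\delta f}$ and $u=x_i$, and let $\delta\to0$. ∎

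**Lemma 9.** *There are an integer $q\ge2$ and continuous functions $\beta(s,y)\ge0$ and $\Lambda(s,y)$ on $(0,\infty)\times\Omega$ such that:*

1. *$\beta>0$ whenever $0<\{s\}\le1/q$, and $\Lambda=\{s\}$ wherever $\beta>0$;*
2. *if $s(y)$ is positive, cheap and basic, then $\beta(s(y),y)$ and $\Lambda(s(y),y)$ are cheap and basic.*

**Proof.** Shrink $\Omega$ so that $\bar A$ is close to $\mathrm{Id}$, and suppress $y$. Let $\Sigma=\{0<v_2<v_1\}$. We construct continuous maps $E:(0,\infty)\to\mathbb R^2\setminus\{0\}$ and $L:[0,1]\to[0,1)$ that send cheap basic inputs to cheap basic outputs. They will satisfy $\inf_\Omega L(1)>0$ and

$$E(s)\in\Sigma\iff0<\{s\}<L(1),\qquad\text{in which case}\quad\{s\}=L\big(E_2(s)/E_1(s)\big). \tag{5}$$

By Lemma 6, it then suffices to take $1/q<\inf_\Omega L(1)$ and

$$\beta=\big(\min(E_2,E_1-E_2)\big)_+,\qquad\Lambda=L\Big(\frac{(E_2)_+}{\max(|E_1|,|E_2|)}\Big).$$

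*Sigmoid case.* Consider (4) with $\varrho=\operatorname{sgn}$, $\lambda_1=-v_2$ and $\lambda_2=v_1+v_2/2$. For $\bar A=\mathrm{Id}$, the orbit $\gamma$ from $(1,0)$ is the polygonal spiral through

$$(1,0),\quad(-1,2),\quad(-3,0),\quad(3,-6),\quad(9,0).$$

At each corner, the velocities on both sides cross the switching line transversally and in the same direction. This persists for $\bar A$ near $\mathrm{Id}$. It also implies that the flows with steep smooth sigmoids in place of $\operatorname{sgn}$ converge locally uniformly away from the origin, since they cross each transition layer in time $o(1)$. So the conclusion of Lemma 8 holds for this flow.

After one turn, $\gamma$ reaches a point $(\kappa,0)$ at a time $t_1$. Both $\kappa>1$ and $t_1>0$ are rational functions of $\bar A$, regular at $\mathrm{Id}$. By homogeneity, $\gamma(t_1+\kappa t)=\kappa\gamma(t)$ and $\gamma(t)=t\,\Gamma^1(1/t,0)$. Put $t_0=t_1/(\kappa-1)$ and

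$$E(s)=\gamma\big(t_0(\kappa^s-1)\big).$$

Then $E$ preserves cheap basic functions, and $E(s+1)=\kappa E(s)$. During the first turn, only the first segment meets $\Sigma$. On it $\gamma(t)=(1+\alpha_1t,\alpha_2t)$, where $\alpha=\bar A(-1,1)^T$. Thus (5) holds with

$$L(u)=\frac1{\log\kappa}\log\Big(1+\frac{u}{t_0(\alpha_2-u\alpha_1)}\Big).$$

*Rectifier case.* Take $\lambda=G_0v$ with $G_0=\begin{pmatrix}-2&-1\\1&-2\end{pmatrix}$, and put $G=G_0\bar A$. Then (4) becomes $\dot\lambda=G(\varrho(\lambda_1),\varrho(\lambda_2))^T$.

First let $\varrho(s)=\min(s,1)$. Set $\lambda_*=-G_{21}/G_{22}$ and $\nu=-G_{11}-G_{12}\lambda_*$, which are close to $1/2$ and $5/2$. For $0<t<T$, start at $(1+\nu(T-t),\lambda_*)$. The orbit moves horizontally and crosses the kink transversally at $\lambda^0=(1,\lambda_*)$, at time $T-t$. From then on it solves $\dot\lambda=G\lambda$. Indeed, $G$ is strictly diagonally dominant with negative diagonal, so the maximum norm decreases. The endpoint is $e^{tG}\lambda^0$.

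By Lemma 8, $e^{tG}\lambda^0$ is cheap for every positive cheap basic $t$. The matrix $G$ has no real eigenvector, so $\lambda^0$ and $G\lambda^0$ form a basis. Since $G$ commutes with $e^{tG}$, the whole matrix $e^{tG}$ is cheap. Put

$$t_1=\frac{2\pi}{\sqrt{\det G-(\operatorname{tr}G)^2/4}},\qquad E(s)=e^{st_1G}e_1 .$$

The direction of $E$ turns monotonically counterclockwise, once in each unit interval, and is 1-periodic.

Next let $\varrho(s)=-s_+$, and start at $(1,u)$ with $0<u\le1$. The orbit follows $e^{-tG}$ until it crosses the positive first axis transversally at a point $(k,0)$. This happens at a time $t_*(u)$ close to $\arctan u$, so $t_*(u)<1$. Afterwards $\dot\lambda=-\lambda_1(G_{11},G_{21})^T$. At time one, therefore,

$$k=\lambda_1-\frac{G_{11}}{G_{21}}\lambda_2,\qquad t_*(u)=1+\frac1{G_{11}}\log\frac{\lambda_1}{k}.$$

By Lemmas 6 and 8, $L=t_*/t_1$ preserves cheap basic functions. Inputs that take the value $0$ are covered by a limit. Property (5) holds by construction. ∎

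**Lemma 10.** *There are cheap smooth diffeomorphisms $h_1=\mathrm{Id},h_2,\dots,h_n$ fixing $p$ such that the fields $V_j=(h_j)_*g$ form a basis at $p$.*

**Proof.** By the orbit theorem [19], the vectors $h_*g_i(p)$, with $h$ a composition of flows of the given fields, span the tangent space of the orbit through $p$. This orbit is $\mathcal M$. Choose a basis $u_1=g(p),u_2,\dots,u_n$ among these vectors.

For $j\ge2$ write $u_j=h_*g_i(p)$. Choose an affine $\lambda$ such that $\lambda\circ h^{-1}$ vanishes at $p$ and its differential $\alpha$ there satisfies $\alpha(u_1)=1$ and $\alpha(u_j)=0$. Then $h_j=he^{\lambda g_i}h^{-1}$ fixes $p$ and has derivative $\mathrm{Id}+u_j\otimes\alpha$ there. Hence $V_j(p)=u_1+u_j$. ∎

**Proposition 11.** *All continuous functions on $\Omega$ are cheap, with one bound on their cost. Consequently, so are all shears $S_f$.*

**Proof.** *Step 1: $\psi\circ\eta$ is cheap for every continuous $\psi:\mathbb R\to\mathbb R$.* After affine changes, assume that $\eta>0$ and that $\psi$ has values in $(0,1/q)$ on $[0,\sup\eta+1]$. Fix a large integer $R$. The numbers $e^k$, $k=0,1,\dots$, are linearly independent over $\mathbb Q$. By Kronecker's theorem, there is $\xi>0$ such that $\{\xi e^k\}$ lies in $(0,1/q)$ and within $1/R$ of $\psi(k/R)$, for all integers $0\le k\le R\sup\eta+1$.

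Put $s_j=R\eta+j/q$ for $j=1,\dots,q$. At each point some $\beta(s_j)$ is positive. Hence

$$\frac{\sum_j\beta(s_j)\,\Lambda\big(\xi e^{\,s_j-\Lambda(s_j)}\big)}{\sum_j\beta(s_j)}$$

is cheap, by Lemmas 6 and 9. Where $\beta(s_j)>0$, the exponent is the integer $k=\lfloor s_j\rfloor$, and $|k/R-\eta|\le1/R$. So this function tends uniformly to $\psi\circ\eta$ as $R\to\infty$.

*Step 2: $\psi\circ f$ is cheap for every cheap $f$ and continuous $\psi$.* Since $f$ is bounded on compact sets, we may rescale and assume that $\psi$ is 1-periodic. Extend $\eta$ to $I\times\Omega$ independently of $z$. By Lemma 10, one of the functions $\tilde\eta=\eta\circ h_j$ has $\partial_z\tilde\eta(p)\ne0$. Shrink $\Omega$ so that this derivative does not vanish and $h_j(\Omega)$ is relatively compact in the previous box.

Apply Lemma 7 with $h=h_jS_{f'}$, letting $u$ run through smooth approximants of the functions in Step 1. It follows that every continuous function of $\tilde\eta(f'(y),y)$ is cheap whenever $f'$ is small and cheap. In particular, continuous functions of $\eta_0=\tilde\eta(0,\cdot)$ are cheap. By difference quotients, so is $\eta_1=\partial_z\tilde\eta(0,\cdot)$.

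Choose continuous 1-periodic functions $\omega_i,\nu_i$, $i=1,2$, with $\omega_1+\omega_2=1$ and $s-\nu_i(s)\in\mathbb Z$ on $\operatorname{supp}\omega_i$. The functions $f_i=(f-\nu_i(\eta_0/\epsilon))/\eta_1$ are cheap, and locally bounded uniformly in $\epsilon$. Since $\tilde\eta$ is $C^1$,

$$\epsilon^{-1}\tilde\eta(\epsilon f_i,y)=\eta_0/\epsilon-\nu_i(\eta_0/\epsilon)+f+o(1).$$

Therefore the cheap functions $\sum_i\omega_i(\eta_0/\epsilon)\,\psi\big(\epsilon^{-1}\tilde\eta(\epsilon f_i,y)\big)$ converge locally uniformly to $\psi\circ f$.

*Step 3.* By Kolmogorov's theorem [20], every continuous function on a closed cube in $\mathbb R^{n-1}$ has the form $\sum_{j=1}^{2n-1}\psi_j\big(\sum_i\psi_{ij}(y_i)\big)$, with continuous $\psi_j,\psi_{ij}$. The $y_i$ are cheap, so Step 2 proves the first claim. Lemmas 3 and 5 give the second. ∎

### A.5 Maps that change one coordinate

Given coordinates $x$ centred at $p$, call a map $\Theta$ on an open subset of $\mathbb R^n$ *cheap at small scales* if there are network maps $X_\epsilon$ of bounded depth with $\epsilon^{-1}X_\epsilon(\epsilon x)\to\Theta(x)$ locally uniformly as $\epsilon\to0$. Part 1 of Lemma 3 holds for this notion, with a diagonal argument for limits.

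Suppose that $\Xi_\epsilon$ are cheap embeddings of a neighbourhood $U$ of $p$, and that $\Xi_\epsilon/\epsilon$ converges locally uniformly to a chart $H$. If $\Theta$ is cheap at small scales and maps $H(U)$ into itself, then

$$H^{-1}\Theta H=\lim_{\epsilon\to0}\Xi_\epsilon^{-1}X_\epsilon\Xi_\epsilon\quad\text{is cheap on }U. \tag{6}$$

We now construct such maps $\Xi_\epsilon$. By Proposition 11, $\tilde P_\epsilon=S_{-q_\epsilon}P_\epsilon$ is cheap. For $0<a\le1$, the maps $\tilde P_\epsilon^{-1}\tilde P_{a\epsilon}$ converge to $(az,y)$, which is thus cheap too.

Give the point $e^{x_1V_1}\cdots e^{x_nV_n}p$ the coordinates $x$. Define further charts $\varphi_j$ by $\varphi_j^{-1}(x)=e^{x_jV_j}(x-x_je_j)$. Then $D\varphi_j(0)=\mathrm{Id}$, and $\varphi_j$ is the identity on $\{x_1=\dots=x_{j-1}=0\}$. Both $\varphi_j$ and $(z,y)\circ h_j^{-1}$ straighten $V_j$, so their transition map has the form $(z+b(y),\vartheta(y))$. Hence small continuous shears of the $j$-th coordinate, read in $\varphi_j$, are cheap on a fixed neighbourhood of $p$. So are the maps $C_j^a$ that multiply that coordinate by $a\in(0,1]$.

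Put $\Xi_\epsilon=C_n^\epsilon\cdots C_1^\epsilon$. This is smooth in $(x,\epsilon)$ up to $\epsilon=0$. The map $C_j^0$ sends $\{x_1=\dots=x_{j-1}=0\}$ into $\{x_1=\dots=x_j=0\}$, so $\Xi_0\equiv0$. Also $\Xi_\epsilon(0)=0$ and $D\Xi_\epsilon(0)=\epsilon\,\mathrm{Id}$. Thus $\Xi_\epsilon/\epsilon$ converges to $H=\partial_\epsilon\Xi_\epsilon|_{\epsilon=0}$, which is a chart centred at $p$.

**Lemma 12.** *In the coordinates $x$, all compactly supported homeomorphisms of $\mathbb R^n$ that change only one coordinate are cheap at small scales.*

**Proof.** Since $D\varphi_j(0)=\mathrm{Id}$, all continuous coordinate shears and all positive coordinate dilations of $\mathbb R^n$ are cheap at small scales. A quarter turn is a product of three shears, so the coordinates are interchangeable. From now on, write $x=(z,y)\in\mathbb R\times\mathbb R^{n-1}$, and let $S_f$ be the shear on all of $\mathbb R^n$.

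The field $\epsilon\rho(\ell/\epsilon)g$ rescales in the limit to $\rho(D\ell(0)x)e_1$. A linear shear conjugates this to $\rho(z)e_1$. So $(\Phi_T(z),y)$ is also cheap at small scales.

*Step 1: the maps $(e^{f(y)}z,y)$.* For $z>0$, (3) gives

$$\lim_{T\to\infty}\Phi_{-T}\big(\Phi_T(z)+f(y)\big)=\Phi_{f(y)}(z),\qquad\lim_{\delta\downarrow0}\delta^{-1}\Phi_{f(y)}(\delta z)=e^{f(y)}z .$$

To reach all $z$, write $e^fz=e^f(z+R)-Re^f$ and let $R\to\infty$.

*Step 2: the maps $(\theta(z),y)$, for an increasing homeomorphism $\theta$ of $\mathbb R$.* By approximation, assume that $\theta$ is a diffeomorphism. Let $u$ be one of the coordinates $y$. A dilation and two shears send $(z,u)$ to $(z-\theta^{-1}(u'),u')$, where $u'=\theta(z)+\delta u$. By Step 1, we can multiply the first coordinate by $\delta^{-1}\theta'(\theta^{-1}(u'))$. As $\delta\to0$ the result tends to $(-u,\theta(z))$. A quarter turn completes the step.

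*Step 3.* Let $F$ be compactly supported and change only $z$. For a large constant $R$, the map $G=S_RF$ increases $z$ by at least $1$. Write $G(0,y)=(b(y),y)$. Define $\Psi(z,y)=(z/b(y),y)$ for $0\le z\le b(y)$, and extend it by $\Psi G=S_1\Psi$. This gives a homeomorphism $\Psi(z,y)=(\psi_y(z),y)$ of $\mathbb R^n$.

Take a partition of unity on $\mathbb R^{n-1}$ consisting of $2^{n-1}$ functions $\omega_j$, each supported in a locally finite union of disjoint closed cubes of side at most $\delta$. Then

$$G=\prod_j\Psi^{-1}S_{\omega_j}\Psi . \tag{7}$$

Fix a compact set and an index $j$. Let $Q_1,Q_2,\dots$ be the finitely many cubes of $\omega_j$ that meet its projection, with centres $y^1,y^2,\dots$. Given $R'$, take $R''$ so large that some increasing homeomorphism $\theta$ satisfies

$$\theta(z+kR'')=\psi_{y^k}(z)+kR''\qquad\text{for all }k\text{ and }|z|\le R'.$$

Choose a continuous $f$ equal to $kR''$ on $Q_k$. By Step 2, $\Psi_j=S_{-f}(\theta\times\mathrm{Id})S_f$ is cheap at small scales. It acts as $\psi_{y^k}$ on $[-R',R']\times Q_k$.

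Replace $\Psi$ by $\Psi_j$ in the $j$-th factor of (7). Where $\omega_j(y)=0$, both versions of the factor are the identity. Elsewhere they are uniformly close on compact sets for large $R'$ and small $\delta$, because $\Psi$ and $\Psi^{-1}$ are continuous. The modified products therefore converge to $G$, and their number of factors is fixed. Finally, $F=S_{-R}G$. ∎

**Proposition 13.** *For every $n\ge2$ there is a chart $U$ about $p$ in which all compactly supported homeomorphisms that change only one coordinate are cheap as maps on $U$.*

**Proof.** For $n\ge3$ and for the flat plane, combine Lemma 12 with (6). Call $H'$ the chart obtained for the flat plane.

Let $\mathcal M$ be a surface, with coordinates $x=(\ell_1,\ell_2)$. Each layer of the flat plane is the limit, after rescaling, of the layers

$$\epsilon\sum_{i\le2}\big(a_i\sigma(w_i^Tx/\epsilon+b_i)+c\big)g_i$$

on $\mathcal M$. So maps that are cheap for the flat plane are cheap at small scales on $\mathcal M$.

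The field $W=-x+O(|x|^2)$ has a sink without resonances. By Sternberg's theorem [21], there is a smooth chart $H$ with $H(0)=0$, $DH(0)=\mathrm{Id}$ and $He^{tW}=e^{-t}H$ for $t\ge0$. Hence $\Xi_\epsilon=e^{\log(1/\epsilon)W}$ satisfies $\Xi_\epsilon/\epsilon\to H$. By (6), the chart $H'H$, suitably restricted, has the required property. ∎

### A.6 Control outside the chart

The networks in Proposition 13 may behave arbitrarily outside $U$. We remove this defect with commutators.

**Lemma 14.** *Let $k$ and $\Psi$ be homeomorphisms of $\mathcal M$ compactly supported in $U$. If $k$ is cheap on $\mathcal M$ and $\Psi$ is cheap on $U$, then $\Psi k\Psi^{-1}$ is cheap on $\mathcal M$.*

**Proof.** Let $K\subset U$ be a compact neighbourhood of $\operatorname{supp}k$. Take network maps $X_j$ of bounded depth converging to $\Psi$ on $K$. By degree theory, $X_j(K)\supset\Psi(\operatorname{supp}k)$ for large $j$. Outside $X_j(K)$, both $X_jkX_j^{-1}$ and $\Psi k\Psi^{-1}$ are then the identity. At a point $X_j(a)$ with $a\in K$, both are uniformly close to $\Psi(k(a))$. ∎

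**Proposition 15.** *There is an open coordinate cube $Q$ such that all homeomorphisms compactly supported in $Q$ that change only one coordinate are cheap on $\mathcal M$.*

**Proof.** We first find one cheap homeomorphism $k\ne\mathrm{Id}$ of $\mathcal M$ with compact support in $U$. Let $x^*$ be a point of $\mathcal M$ farthest from the origin. Then $\lambda(x)=\langle x^*,x-x^*\rangle$ satisfies $\lambda\le-\frac12|x-x^*|^2$ on $\mathcal M$. Choose $i$ with $g_i(x^*)\ne0$, so that $g_i(g_i\lambda)<0$ near $x^*$. For small $\delta>0$, every orbit of $g_i$ meets $\{\lambda=-\delta\}$ only at isolated times.

Let $\theta(s)=\mathbf 1_{s>0}$ in the sigmoid case, and $\theta(s)=s_+$ in the rectifier case. Define $\phi(x)=e^{s(x)g_i}x$ by

$$\int_0^{s(x)}\frac{dt}{1+\theta\big(\lambda(e^{tg_i}x)+\delta\big)}=\delta .$$

This is the time-$\delta$ map of $(1+\theta(\lambda+\delta))g_i$, and it is a homeomorphism of cost at most one. For rectifiers this is Lemma 3. For sigmoids, replace $\theta$ by steep profiles with values in $(0,1)$. The integrands then converge almost everywhere along any convergent sequence of initial points. So the flow maps converge uniformly, as do their inverses.

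We have $\delta\le s(x)\le2\delta$, with $s(x^*)>\delta$, and $s(x)=\delta$ outside an $O(\sqrt\delta)$-neighbourhood of $x^*$. Thus $e^{-\delta g_i}\phi$ is nontrivial and has arbitrarily small support. To obtain $k$, conjugate it by a fixed composition of flows taking $x^*$ to $p$.

Choose concentric open cubes $Q\Subset Q'\Subset U$ with $k(Q')\cap Q'=\emptyset$. Let $F$ be compactly supported in $Q$ and change only the coordinate $z$. Choose a homeomorphism $G$, compactly supported in $Q'$, that changes only $z$ and acts over the base of $Q$ by one fixed map of $z$. Choose this map so that the boxes $G^j(Q)$, $j\ge0$, are disjoint. Their widths in $z$ then tend to zero. Hence

$$\Psi=\prod_{j\ge0}G^jFG^{-j}$$

is a homeomorphism, compactly supported in $Q'$, that changes only $z$. It satisfies $F=\Psi G\Psi^{-1}G^{-1}$.

By Proposition 13, $\Psi$ and $G$ are cheap on $U$. By Lemma 14, $k'=(\Psi k\Psi^{-1})k^{-1}$ is cheap on $\mathcal M$. It is compactly supported in $U$. It equals $\Psi$ on $Q'$, because $k\Psi^{-1}k^{-1}$ is supported in $k(Q')$. Therefore $F=k'\,(Gk'^{-1}G^{-1})$, which is cheap on $\mathcal M$ by Lemma 14. ∎
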